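# A Short Proof of Gap-free Bounds for the Stochastic Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Juditsky, Nazin, Tsybakov and Vayatis (2008) bounded the expected excess risk of an exponentiated gradient bandit strategy that does not know the horizon. They assume time-invariant conditional means and bounded conditional second moments, with losses that either are nonnegative or satisfy an exponential moment condition. We prove both of their theorems for the same strategy, with no loss in the constants and for any initial distribution. One estimate of the scalar function $\int_0^x e^{rs}\,ds$ takes the place of convex duality, of the comparison between temperatures, and of the separate bounds on the logarithm and the exponential.

## 1. INTRODUCTION

In a multi-armed bandit, a player picks one of $N$ actions in each of $T$ rounds and sees the loss of that action only. The excess risk is the amount by which the player's average loss exceeds the mean loss of the best action. The stochastic version goes back to Robbins (1952). The bounds of Lai and Robbins (1985) and Auer et al. (2002a) depend on how well the actions are separated. Bounds free of such gaps were obtained for bounded losses by Auer et al. (2002b).

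Juditsky et al. (2008) extended gap-free bounds to unbounded losses with time-invariant conditional means and bounded conditional second moments. Their rate is $\sqrt{(N/T)\ln N}$ for nonnegative losses. For signed losses with an exponential moment, it has an extra factor $\ln T$. Since the horizon is unknown, the temperature of their strategy grows with time, and any proof must compare Gibbs distributions at different temperatures.

Juditsky et al. make this comparison through the convex duality between the entropy and the log-partition function. Bubeck and Cesa-Bianchi (2012, Theorem 3.1) sum by parts and express a derivative in the temperature through a Kullback–Leibler divergence. The shortest earlier arguments we know use Jensen's inequality for a power function. They were written for full information by Györfi and Ottucsák (2007), reworking Auer et al. (2002c), and by Chernov and Zhdanov (2010); see also Chernov (2010). For unbounded bandit losses, each of these routes also needs a second-order bound on the one-round change of the log-partition function. This is usually derived from $\ln(1+x)\le x$ and a Taylor bound for $e^{-x}$.

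In the present note, the temperature comparison and these two inequalities all come from one estimate in one real variable, (A.1). A whole round of the strategy is then handled by the single chain (A.3).

Sections 2 and 3 give the setting and the theorems, and Section 4 gives the strategy. Appendix A contains the proofs, which rely on no cited result.

## 2. STATEMENT OF THE PROBLEM

There are $N\ge2$ actions. In round $t=1,2,\dots$ the player selects an index $k_t\in\{1,\dots,N\}$ and observes a real loss $\eta_t$. Let $\mathcal F_t$ be generated by $k_1,\eta_1,\dots,k_t,\eta_t$, with $\mathcal F_0$ trivial. We write $z^{(k)}$ for the coordinates of $z\in\mathbb R^N$, and put

$$\Phi_T=\frac1T\sum_{t=1}^T\eta_t. \tag{1}$$

Two conditions are in force throughout. All conditions are required almost surely and for every $t$.

**A1.** There are real numbers $a_1,\dots,a_N$, unknown to the player, such that $\mathbb E\{\eta_t\mid\mathcal F_{t-1},k_t\}=a_{k_t}$.

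**A2.** For some constant $\sigma>0$, $\mathbb E\{\eta_t^2\mid\mathcal F_{t-1},k_t\}\le\sigma^2$.

Our aim is to bound $\mathbb E(\Phi_T)-a_{\min}$, where $a_{\min}=\min_k a_k$. Each theorem adds one condition on the lower tail of the losses.

**A3.** $\eta_t\ge0$.

**A4.** For some constants $C_\eta,\kappa>0$, $\mathbb E\{|\eta_t|e^{-\kappa\eta_t/\sigma}\mid\mathcal F_{t-1},k_t\}\le C_\eta\sigma$.

## 3. RESULTS

Both theorems concern the strategy of Section 4, started from any probability vector $p_0$.

**Theorem 1.** Suppose that A1, A2 and A3 hold, and use the tuning (6), (8) with $c_0=1$. For every $T\ge1$,

$$\mathbb E(\Phi_T)-a_{\min}\le2\sigma\,\frac{\sqrt{TN\ln N}}{T}. \tag{2}$$

**Theorem 2.** Suppose that A1, A2 and A4 hold, and use the tuning (7), (8) with any $c_0>0$. For every $T\ge2$,

$$\mathbb E(\Phi_T)-a_{\min}\le\sigma\frac{\sqrt{T+1}}{T}\left\{2C_\eta+\sqrt{N\ln N}\left(\Big[c_0+\frac1{2\kappa^2c_0}\Big]\ln(T+1)+\frac2{c_0}\right)\right\}. \tag{3}$$

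*Remark 1.* These are Theorems 1 and 2 of Juditsky et al. (2008), except that their version of (2) has $T+1$ under the root. Their strategy allows any $p_0$, but the first identity in their proof requires $p_0$ to be uniform when $t=1$. Sections A.1 and A.2 treat the uniform case, and Section A.3 supplies the others.

Several ingredients of our proof are borrowed.

- The normalizing constant $\lambda_t$ that we follow is, up to sign, the potential of Juditsky et al. Defining it implicitly is the viewpoint of Audibert and Bubeck (2009).
- The expectation step and the treatment of the threshold follow Juditsky et al.
- The monotonicity in (A.1) is a form of Bernoulli's inequality, whose connection with power means is classical (Hardy et al., 1952).
- Gaillard et al. (2014) replace Jensen's inequality by a termwise one in order to allow a separate rate for each expert, at the cost of a $\ln\ln T$ term.
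- At a fixed temperature, Abernethy et al. (2015) obtain the one-round bound from a single second derivative.

What we add is the chain (A.3), in which one scalar estimate does all the analytic work with no loss in the constants. It needs no entropy, duality, summation by parts, Jensen's inequality or auxiliary induction. This is a simplification within the potential method, not a different method. The saving over the Jensen-based arguments is modest, since those are already short.

## 4. DEFINITION OF THE STRATEGY

The strategy is that of Juditsky et al. (2008), whose step sizes $\gamma_t\equiv1$ we omit. It uses thresholds $\Delta_t\ge0$ and nondecreasing temperatures $\beta_t>0$. Let $e_N(k)$ be the $k$th coordinate vector.

Start from a probability vector $p_0$ and from $\zeta_0=0\in\mathbb R^N$. In round $t$:

(a) Draw $k_t$ with conditional law $p_{t-1}$ given $\mathcal F_{t-1}$, and observe $\eta_t$.

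(b) Form

$$y_t=\max\{\eta_t+\Delta_t,0\},\qquad q_t=p_{t-1}^{(k_t)},\qquad u_t=\frac{y_t}{q_t}\,e_N(k_t). \tag{4}$$

(c) Update

$$\zeta_t=\zeta_{t-1}+u_t,\qquad p_t^{(k)}=\frac{e^{-\zeta_t^{(k)}/\beta_t}}{\sum_{i=1}^Ne^{-\zeta_t^{(i)}/\beta_t}}. \tag{5}$$

Write $L_t=\max\{\ln t,1\}$. For $t\ge1$, the tunings in Theorems 1 and 2 are, respectively,

$$\Delta_t=0,\qquad\beta_{t-1}=\beta_0\sqrt t, \tag{6}$$

$$\Delta_t=\frac{\sigma\ln t}{2\kappa},\qquad\beta_{t-1}=\beta_0\sqrt t\,L_t. \tag{7}$$

In both cases

$$\beta_0=c_0\sigma\sqrt{N/\ln N}. \tag{8}$$

None of these parameters depends on $T$.

## REFERENCES

J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *Advances in Neural Information Processing Systems 28*, 2015.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *22nd Conference on Learning Theory*, 2009.

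P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002a.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002b.

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *J. Comput. System Sci.*, 64(1):48–75, 2002c.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

A. Chernov. On Theorem 2.3 in "Prediction, Learning, and Games" by Cesa-Bianchi and Lugosi. arXiv:1011.5668, 2010.

A. Chernov and F. Zhdanov. Prediction with expert advice under discounted loss. In *21st International Conference on Algorithmic Learning Theory*, 2010.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *27th Conference on Learning Theory*, 2014.

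L. Györfi and G. Ottucsák. Sequential prediction of unbounded stationary time series. *IEEE Trans. Inform. Theory*, 53(5):1866–1872, 2007.

G.H. Hardy, J.E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

A. Juditsky, A.V. Nazin, A.B. Tsybakov, and N. Vayatis. Gap-free bounds for stochastic multi-armed bandit. In *17th IFAC World Congress*, Seoul, 2008.

T.L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.*, 58:527–535, 1952.

## Appendix A. PROOFS

For $r\ge0$ and $x\in\mathbb R$, let $g_r(x)=\int_0^xe^{rs}\,ds$. Thus $g_0(x)=x$ and $e^{rx}=1+rg_r(x)$. The estimate we need is immediate:

$$\frac{\partial g_r(x)}{\partial r}=\int_0^xse^{rs}\,ds\quad\text{is nonnegative for all }x,\text{ and at most }x^2/2\text{ for }x\le0. \tag{A.1}$$

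Fix $T$ and an action $j$ with $a_j=a_{\min}$. The value of $\beta_T$ has no effect on the first $T$ rounds, so we reset it to $\beta_{T-1}$. Put $r_t=1/\beta_t$, and define $\lambda_t$ by writing (5) as

$$Np_t^{(k)}=e^{r_t(\lambda_t-\zeta_t^{(k)})},\qquad k=1,\dots,N. \tag{A.2}$$

Until Section A.3 we take $p_0$ uniform, so that (A.2) also holds at $t=0$, with $\lambda_0=0$. We abbreviate $K=\sqrt{N\ln N}$. By (8), $\beta_0\ln N=c_0\sigma K$ and $N/\beta_0=K/(c_0\sigma)$.

### A.1 Proof of Theorem 2

*One round.* Let $d_k=\lambda_{t-1}-\zeta_t^{(k)}$. Apply (A.2) at time $t$, and then at time $t-1$, recalling that only coordinate $k_t$ of $\zeta$ has moved:

$$\frac1N\sum_ke^{r_td_k}=e^{r_t(\lambda_{t-1}-\lambda_t)},\qquad\frac1N\sum_ke^{r_{t-1}d_k}=1+q_t\big(e^{-r_{t-1}y_t/q_t}-1\big).$$

Subtracting 1 and dividing by $r_t$ and $r_{t-1}$, respectively, gives the two equalities below. All three inequalities come from (A.1), because $0\le r_t\le r_{t-1}$ and $y_t\ge0$:

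$$\begin{aligned}
\lambda_{t-1}-\lambda_t&\le g_{r_t}(\lambda_{t-1}-\lambda_t)=\frac1N\sum_kg_{r_t}(d_k)\\
&\le\frac1N\sum_kg_{r_{t-1}}(d_k)=g_{r_{t-1}/q_t}(-y_t)\le-y_t+\frac{y_t^2}{2\beta_{t-1}q_t}.
\end{aligned} \tag{A.3}$$

Since $p_T^{(j)}\le1$, (A.2) gives $\lambda_T\le\zeta_T^{(j)}+\beta_{T-1}\ln N$. Adding (A.3) over the rounds, we find

$$\sum_{t=1}^Ty_t\le\beta_{T-1}\ln N+\sum_{t=1}^T\Big(u_t^{(j)}+\frac{y_t^2}{2\beta_{t-1}q_t}\Big). \tag{A.4}$$

*Expectations.* The amount added by the threshold is $y_t-\eta_t-\Delta_t\ge0$. Let $b_t$ be a constant that bounds its conditional mean given $(\mathcal F_{t-1},k_t)$. Division by $q_t$ cancels the probability of the selected action, and $y_t\le|\eta_t|+\Delta_t$. Hence A1 and A2 give

$$\mathbb Eu_t^{(j)}=\mathbb E\,\mathbb E\{y_t\mid\mathcal F_{t-1},k_t=j\}\le a_{\min}+\Delta_t+b_t,$$

$$\mathbb E\frac{y_t^2}{q_t}=\sum_k\mathbb E\,\mathbb E\{y_t^2\mid\mathcal F_{t-1},k_t=k\}\le N(\sigma+\Delta_t)^2.$$

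Also $\mathbb Ey_t\ge\mathbb E\eta_t+\Delta_t$. Taking expectations in (A.4), we obtain for either tuning

$$T\big(\mathbb E\Phi_T-a_{\min}\big)\le\beta_{T-1}\ln N+\sum_{t=1}^T\Big(\frac{N(\sigma+\Delta_t)^2}{2\beta_{t-1}}+b_t\Big). \tag{A.5}$$

*Constants.* Under (7),

$$y_t-\eta_t-\Delta_t\le|\eta_t|\,1\{\eta_t<-\Delta_t\}\le|\eta_t|e^{-\kappa(\eta_t+\Delta_t)/\sigma}=t^{-1/2}|\eta_t|e^{-\kappa\eta_t/\sigma},$$

so A4 allows $b_t=C_\eta\sigma/\sqrt t$. For $t\le T$,

$$\frac{N(\sigma+\Delta_t)^2}{2\beta_{t-1}}\le\frac{N(\sigma^2+\Delta_t^2)}{\beta_{t-1}}\le\frac{\sigma K}{c_0\sqrt t}\Big(\frac1{L_t}+\frac{\ln T}{4\kappa^2}\Big).$$

As $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the right side of (A.5) is at most

$$\sigma K\Big(c_0\sqrt T\,L_T+\frac1{c_0}\sum_{t=1}^T\frac1{\sqrt t\,L_t}\Big)+\sigma\sqrt T\Big(\frac{K\ln T}{2\kappa^2c_0}+2C_\eta\Big). \tag{A.6}$$

For $T\ge2$ we have $L_T\le\ln(T+1)$, and $L_t\ge1$ always. The first bracket is therefore at most

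$$M=\sqrt{T+1}\,\big(c_0\ln(T+1)+2/c_0\big),$$

and (3) follows. □

### A.2 Proof of Theorem 1

Under A3 and (6), we may take $b_t=0$ in (A.5). With $c_0=1$, its right side is

$$\sigma K\Big(\sqrt T+\frac12\sum_{t=1}^Tt^{-1/2}\Big)\le2\sigma K\sqrt T.\qquad\square$$

### A.3 Other initial distributions

Let $p_0$ be arbitrary. The chain (A.3) still holds for $t\ge2$. Moreover $\lambda_1\ge0$, since $\zeta_1\ge0$ and the right sides of (A.2) sum to $N$. Summing from $t=2$ and adding $y_1$ to both sides, we get (A.4) with $y_1$ in place of $y_1^2/(2\beta_0q_1)$. Here $\mathbb Ey_1\le\sigma$, because $\Delta_1=0$.

The bound $\mathbb Eu_1^{(j)}\le a_{\min}+b_1$ is unchanged if $p_0^{(j)}>0$. If $p_0^{(j)}=0$, its left side is zero and its right side is nonnegative. Indeed, every action has positive probability in round 2. So A1 gives $a_{\min}\ge0$ under A3, and $a_{\min}\ge-C_\eta\sigma$ under A4.

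Thus (A.5) holds with $\sigma$ in place of the term $N\sigma^2/(2\beta_0)$. Since $K>1$, we have $\sigma\le\sigma K$.

For Theorem 1, the right side of (A.5) is now at most

$$\sigma K\Big(1+\sqrt T+\frac12\sum_{t=2}^Tt^{-1/2}\Big)\le2\sigma K\sqrt T.$$

For Theorem 2, the first bracket in (A.6) is replaced by

$$1+c_0\sqrt T\,L_T+\frac1{c_0}\sum_{t=2}^T\frac1{\sqrt t\,L_t},$$

and we check that this is still at most $M$. By comparison with an integral, $\sum_{t\ge2}(tL_t^2)^{-1}\le\frac12+\frac1{\ln2}<2$. The Cauchy–Schwarz inequality then gives

$$\sum_{t=2}^T\frac1{\sqrt t\,L_t}\le\sqrt{2T}\le\frac32\sqrt{T+1}.$$

Also, for $T\ge2$,

$$\sqrt{T+1}\ln(T+1)-\sqrt T\,L_T\ge\sqrt{T+1}-\sqrt T\ge\frac1{2\sqrt{T+1}}.$$

So $M$ exceeds the new bracket by at least

$$\frac12\Big(\frac{c_0}{\sqrt{T+1}}+\frac{\sqrt{T+1}}{c_0}\Big)-1\ge0.$$

Both theorems therefore hold for every $p_0$. □
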